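# Highly Robust Estimation of Gaussian Dispersion Matrices from Data Missing at Random

Claude

*Autonomous unpublished manuscript*

We estimate the mean and covariance matrix of a $p$-variate Gaussian law from $n$ incomplete records, a fraction $\varepsilon$ of which may be replaced by an adversary. The values are missing at random under an unknown mechanism, which need not be monotone or smooth. The mechanism enters the results through the fraction $\kappa$ of information that it retains. This fraction is positive exactly when every pair of variables is observed together with positive probability. Given $\kappa$, we construct a positive definite estimator whose error, in relative Frobenius norm, is of order $p/\sqrt{\kappa n}+\varepsilon/\kappa$ up to a factor $\log(2/\kappa)$. The bound requires $\kappa n\gtrsim p^2\log n$ and that $\varepsilon/\kappa$ stay bounded away from $1/2$ from below. Over the mechanisms with a given $\kappa$, the breakdown point $\kappa/2$ is optimal and the rate is minimax up to the logarithmic factor. With a slowly growing tuning constant, the estimator is fully efficient for clean data in fixed dimension. Finally, suppose that each record is complete with probability at least a fixed $\kappa$, and that the records are drawn independently from a law within total variation distance $\varepsilon\lesssim\kappa^4$ of the model. A second estimator then attains error $O(\varepsilon\log(1/\varepsilon))$ with polynomial time and sample size.

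AMS subject classifications: 62H12; 62F35; 62D10.

Key words and phrases: breakdown point; efficiency; ignorability; minimax rate; missing at random; robustness.

## 1. INTRODUCTION

Multivariate data often contain both outliers and missing values. Each defect has a classical remedy. High breakdown estimators resist outliers. Maximum likelihood handles values that are missing at random (MAR), that is, missing with a probability that depends only on what was observed, and it needs no model for this probability (Rubin, 1976). The two remedies do not combine easily. One outlier can destroy the Gaussian likelihood estimator, while the usual ways of robustifying it lose consistency under MAR.

Ma and Genton (2001) discussed a related conflict. Global robust estimators of dispersion are positive definite and affine equivariant, but poorly suited to missing values. Componentwise estimators, including their estimator based on the scale $Q_n$, give up these two properties and can use all available pairs. This advantage, however, rests on the values being missing completely at random (MCAR), that is, independently of the data. It is lost if, for instance, a second measurement is taken only when the first one is unusual.

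In this paper, we show that in the Gaussian model the mechanism can be ignored in robust estimation too. We construct a positive definite estimator that neither knows nor estimates the mechanism. Its bias is linear in the fraction of outliers and free of the dimension. Among mechanisms that retain a given fraction $\kappa$ of the information, its breakdown point is optimal, and its rate is minimax up to a factor $\log(2/\kappa)$ once $\kappa n\gtrsim p^2\log n$. Complete records are not required. The main device is to clip a likelihood ratio statistic of the *complete* data and only then take its conditional expectation given the observed part. When every record has a fixed positive chance of being complete and the contamination is small, we also give a polynomial time estimator.

Section 2 reviews earlier work, and Section 3 defines the estimator. Section 4 states the results on bias, breakdown point, efficiency, and computation. Section 5 compares them with other approaches. The proofs follow the conclusion.

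We use the following notation. Let $p\ge2$ and $\theta=(\mu,\Sigma)$, with $\Sigma$ positive definite. The law $F_\theta=N(\mu,\Sigma)$ has density $f_\theta$. For a pattern $r\subset\{1,\dots,p\}$, we write $x_r$ for a subvector and $f_r$ for the corresponding marginal of a density $f$, with $f_\emptyset=1$. A *MAR mechanism* is a family $\pi$ of nonnegative measurable functions such that

$$\sum_r\pi_r(x_r)=1\qquad\text{for all }x\in\mathbb R^p. \tag{1}$$

Given $X=x$, the pattern $R$ equals $r$ with probability $\pi_r(x_r)$, and the record is $Y=(R,X_R)$. If $X\sim F$, the law $F^\pi$ of $Y$ has density $\pi_rf_r$. An *$\varepsilon$-contaminated sample* consists of $n$ independent records from $F_\theta^\pi$, at most $\varepsilon n$ of which are then replaced by arbitrary records. The replacement may depend on the sample, on $\theta$, and on $\pi$. The loss is

$$\Delta(\theta,\theta')=|\Sigma^{-1/2}(\mu'-\mu)|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F .$$

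We use the total variation distance TV, and the Hellinger and Le Cam distances given by

$$H^2=1-\int\sqrt{fg},\qquad d^2=\frac12\int\frac{(f-g)^2}{f+g}.$$

They satisfy $(1-H^2)^2\le1-d^2\le1-H^2$ and $d^2\le\mathrm{TV}\le d$. In particular $H^2\le d^2\le2H^2$. Distances between parameters refer to the complete-data laws. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2. ESTIMATORS FOR INCOMPLETE DATA

The likelihood estimator maximizes $\sum_i\log f_{\theta,R_i}(X_{i,R_i})$ and is usually computed by the EM algorithm (Dempster, Laird, and Rubin, 1977). Takai and Kano (2013) give its asymptotic theory under MAR. Its breakdown point is zero.

Robust proposals include likelihoods with heavy tails (Little, 1988), the high breakdown estimators of Cheng and Victoria-Feser (2002), and the generalized S-estimators of Danilov, Yohai, and Zamar (2012), whose consistency theory assumes MCAR. Frahm, Nordhausen, and Oja (2020) showed that M-estimators are in general inconsistent without this assumption. The estimator of Ma and Genton (2001) inserts the scale $Q_n$ of Rousseeuw and Croux (1993) in the identity of Gnanadesikan and Kettenring (1972), and can be applied to available pairs.

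Finite sample results are more recent. Hu and Reingold (2021) estimated a mean robustly when the patterns are chosen independently of the data, and named covariance estimation as a topic for further work. Lounici and Pacreau (2023) treated covariance matrices with independently missing cells. Ma *et al.* (2024) and Verchand *et al.* (2026) regard departures from MCAR as a form of contamination. The former also treat regression with a MAR response. The robust estimator of Chérief-Abdellatif and Näf (2025) is consistent under MCAR, and its error bound has an additional bias term otherwise.

For general nonmonotone MAR, Chérief-Abdellatif and Näf (2026) and Zou *et al.* (2026) obtained rates for Bayesian and likelihood estimators of a density. The latter also allow the mechanism to be contaminated.

The tools closest to ours are the tournaments of Birgé (2006) and the $\rho$-estimators of Baraud and Birgé (2018). A $\rho$-estimator uses only likelihood ratios, so an unknown common factor cancels, as Baraud and Chen (2024) exploit in regression. The resulting bounds are of order $\sqrt\varepsilon$. The order $\varepsilon$ is attained by the minimum distance methods of Yatracos (1985) and Chen, Gao, and Ren (2016). These methods need the model probabilities of sets of records, which depend here on the unknown mechanism. To our knowledge, no published estimator has a dimension-free bias of order $\varepsilon$ under unknown nonmonotone MAR mechanisms.

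## 3. THE HIGHLY ROBUST ESTIMATOR

### 3.1. *Choice between Two Parameters*

Let $F$ be a law, $g$ an integrable function, and $g_r=E_F[g(X)\mid X_r]$. Since $\pi_r$ depends on $x_r$ only, (1) gives

$$\sum_r\int\pi_r\,g_r\,dF=\sum_r\int\pi_r\,g\,dF=\int g\,dF. \tag{2}$$

Thus a conditional expectation has the same mean under every MAR mechanism. This familiar fact underlies the estimating equations of Elashoff and Ryan (2004).

Fix a tuning constant $t$. For two parameters $\theta$ and $\theta'$, put

$$M=\frac{F_\theta+F_{\theta'}}2,\qquad \psi=\frac{f_{\theta'}-f_\theta}{f_{\theta'}+f_\theta},\qquad b=t\,H(\theta,\theta'),$$

and let $\psi^b=\max(-b,\min(\psi,b))$. The evidence of a record for $\theta'$ against $\theta$ is

$$\varphi_{\theta,\theta'}(r,x_r)=E_M[\psi^b(X)\mid X_r=x_r]-E_M\psi^b(X). \tag{3}$$

This function does not involve $\pi$. It takes values in an interval of length $2b$, and $\varphi_{\theta',\theta}=-\varphi_{\theta,\theta'}$.

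Clipping a likelihood ratio goes back to Huber (1965). Here the order of the operations matters. Clipping the likelihood ratio of the record would create a centering error that depends on $\pi$. In (3), the centering under $M^\pi$ is exact by (2).

### 3.2. *Choice among All Parameters*

For the observed records $Y_1,\dots,Y_n$, define

$$T_n(\theta,\theta')=\frac1n\sum_{i=1}^n\varphi_{\theta,\theta'}(Y_i),\qquad \Gamma_n(\theta)=\sup\{d(\theta,\theta'):T_n(\theta,\theta')\ge0\}.$$

The estimator $\hat\theta=(\hat\mu,\hat\Sigma)$ is any parameter with $\Gamma_n(\hat\theta)\le\inf\Gamma_n+1/n$. Our results hold simultaneously for all such choices.

The matrix $\hat\Sigma$ is positive definite by construction. The set of solutions is equivariant under permutations of the variables and under changes of their locations and scales. For complete data it is affine equivariant.

As in Birgé (2006), we have the implication

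$$T_n(\theta,\theta')<0\ \text{ whenever }d(\theta,\theta')>u\quad\Longrightarrow\quad d(\theta,\hat\theta)\le u+1/n. \tag{4}$$

Indeed, the hypothesis gives $\Gamma_n(\hat\theta)\le u+1/n$. If $d(\theta,\hat\theta)>u$, then $T_n(\hat\theta,\theta)>0$, so that $d(\theta,\hat\theta)\le\Gamma_n(\hat\theta)$.

## 4. PROPERTIES OF THE ESTIMATOR

### 4.1. *Retained Information*

The fraction of information retained by the mechanism at $\theta$ is

$$\kappa(\theta,\pi)=\inf_{\theta'\ne\theta}\frac{d^2(F_\theta^\pi,F_{\theta'}^\pi)}{d^2(F_\theta,F_{\theta'})}\in[0,1].$$

**PROPOSITION 1.** (i) *If $\pi_{\{1,\dots,p\}}(x)\ge q$ for all $x$, then $\kappa(\theta,\pi)\ge q$.*

(ii) *Suppose that $\pi=\sum_sw_s\pi^{(s)}$ is a mixture of MAR mechanisms, that $\pi^{(s)}$ always reveals the variables in the set $s$, and that $\sum_{s\ni i,j}w_s\ge q$ for all $i,j$. Then $\kappa(\theta,\pi)\ge cq/K^2$, where $K$ is the condition number of the correlation matrix.*

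(iii) *We have $\kappa(\theta,\pi)>0$ if and only if every pair of variables is observed together with positive probability.*

Part (ii) includes every MCAR design that observes each pair with probability at least $q$. By (iii), $\kappa(\theta,\pi)$ vanishes only when some entry of $\Sigma$ is not identifiable.

### 4.2. *Bias and Breakdown Point*

**THEOREM 1.** *Let $\pi$ be any MAR mechanism with $\kappa(\theta,\pi)\ge\kappa>0$, and let $\beta,\delta\in(0,1/2]$. Suppose that $n\ge2$ and*

$$t\ge C\log\frac2\kappa,\qquad \varepsilon\le(1-\beta)\frac\kappa2,\qquad \kappa\beta^2n\ge C\Big(p^2\log n+\log\frac1\delta\Big).$$

*Then, for an $\varepsilon$-contaminated sample, with probability at least $1-\delta$, both $\Delta(\theta,\hat\theta)$ and $\Delta(\hat\theta,\theta)$ are at most*

$$\frac C{\beta^4}\,\min\left\{1,\ \sqrt{\frac{p^2\log(t/\kappa)+\log(1/\delta)}{\kappa n}}+\frac{t\,\varepsilon}{\kappa}\right\}.$$

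Take $t$ of order $\log(2/\kappa)$. For fixed $\kappa$, $\beta$, and $\delta$, the error is then $O(p/\sqrt n+\varepsilon)$, as for complete data. Only a lower bound on the retained information is needed. If none is available, $t=C\log n$ is valid for every $\kappa$ that meets the condition on $n$.

The two losses together exclude explosion and implosion of $\hat\Sigma$. Hence the asymptotic replacement breakdown point at the model is at least $\kappa/2$, which is 50% for complete data.

### 4.3. *Optimality*

**PROPOSITION 2.** *Let $\pi$ reveal the whole vector with probability $\kappa$ and nothing otherwise, so that $\kappa(\theta,\pi)=\kappa$ for all $\theta$. Consider any estimator, which may use $\pi$.*

(i) *For some $\theta$ and some $\varepsilon$-contamination, with probability at least $1/4$, its loss is at least*

$$c\min\{1,\ p/\sqrt{\kappa n}+\varepsilon/\kappa\}.$$

(ii) *If $\varepsilon>\kappa/2$, there is no finite $B$ such that, for every $\theta$ and every $\varepsilon$-contamination, its loss is at most $B$ with probability tending to one.*

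Thus, over the mechanisms with a given $\kappa$, the breakdown point in Theorem 1 is exactly optimal. The rate is optimal up to a factor $\log(2/\kappa)$, even against estimators that know the mechanism.

### 4.4. *Efficiency*

Let $I_\pi(\theta)$ be the Fisher information of one record.

**THEOREM 2.** *Fix $p$, $\theta$, and $\pi$ with $\kappa(\theta,\pi)>0$. If $\varepsilon=0$ and $t=\log^2n$, then $\sqrt n(\hat\theta-\theta)$ converges in law to $N(0,I_\pi(\theta)^{-1})$.*

This choice of $t$ leaves the breakdown point unchanged. The contamination term in Theorem 1 becomes $\varepsilon\log^2n/\kappa$.

### 4.5. *Computation*

We do not know how to minimize $\Gamma_n$ in polynomial time. When complete records occur, a different estimator can be computed. We disregard rounding errors in numerical subroutines.

**THEOREM 3.** *For every $\kappa\in(0,1]$ there are a constant $A=A(\kappa)$ and a randomized algorithm with the following property. Let $\pi$ be any MAR mechanism with $\pi_{\{1,\dots,p\}}\ge\kappa$, let $0<\varepsilon\le c\kappa^4$, and let $Q$ be any law with $\mathrm{TV}(Q,F_\theta^\pi)\le\varepsilon$. Given $\varepsilon$ and $p^A+(p/\varepsilon)^C$ independent records from $Q$, the algorithm runs in time $(p/\varepsilon)^{O_\kappa(1)}$ and returns $\tilde\theta$ such that, with probability at least $0.9$,*

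$$\Delta(\theta,\tilde\theta)\le\frac{C\varepsilon}{\kappa}\Big(\log\frac1\varepsilon+\frac1\kappa\Big).$$

The assumption on $Q$ covers Huber's gross error model, as well as small departures from MAR. The algorithm has four steps, and each use of the data takes a fresh batch.

1. Find a short list of Gaussian laws, one of which overlaps $F_\theta$.
2. Maximize the likelihood of the records over a convex class of densities, formed by multiplying these Gaussians by sums of squares of polynomials.
3. Fit a Gaussian law robustly to data simulated from the maximizer.
4. Repeatedly draw the missing values from the current fit, and update the fit with a robust estimate of the first two moments.

Step 2 removes the difficulty of local maxima. It uses Hermite expansions as in Gallant and Nychka (1987), in the convex form of Marteau-Ferey, Bach, and Rudi (2020). The robustness of maximum likelihood over convex classes is known from Baraud and Birgé (2018). Step 4 is a robust version of stochastic EM (Celeux and Diebolt, 1985).

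## 5. COMPARISONS

### 5.1. *Comparison with Componentwise Estimation*

Let $X_1$ and $X_2$ be standard Gaussian with correlation close to one, and record $X_2$ only when $|X_1|\le1$. The recorded values of $X_2$ are then close to a truncated Gaussian sample. Their $Q_n$ underestimates the scale, so the componentwise covariance matrix is inconsistent even without outliers. Proposition 1(iii) shows that Theorems 1 and 2 apply to this mechanism.

With more variables there is a further difficulty. If a third variable drives the missingness, two columns taken alone need not be MAR. The statistic (3) conditions on the whole observed record and avoids this problem. The componentwise estimator remains far cheaper to compute.

### 5.2. *Comparison with Complete-Data Estimation*

For fixed $\kappa$, Theorem 1 gives the complete-data minimax rate in the loss $\Delta$. Theorem 3 gives the order $\varepsilon\log(1/\varepsilon)$. Even for complete data, the statistical query bounds of Diakonikolas, Kane, and Stewart (2017) suggest that polynomial time algorithms cannot improve this order under total variation contamination.

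For complete data, the operator norm allows the smaller sampling error $\sqrt{p/n}$ (Chen, Gao, and Ren, 2018). We do not obtain that rate under MAR.

## 6. CONCLUSION

In the Gaussian model, high robustness is compatible with ignoring a MAR mechanism. One construction gives positive definiteness, a dimension-free bias linear in $\varepsilon$, and the best breakdown point that can be guaranteed from the retained information. A growing tuning constant gives full efficiency at a logarithmic cost in the error bound. Three questions remain open: whether the factor $\log(2/\kappa)$ is necessary, whether polynomial time is possible without complete records, and what can be achieved in operator norm when $n$ is much smaller than $p^2$.

## 7. PROOFS

We write $\|\cdot\|_{\exp}$ for the sub-exponential Orlicz norm. Under any Gaussian law, a polynomial $g$ of degree two satisfies $\|g\|_{\exp}\le C\|g\|_2$.

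### 7.1. *Distances between Gaussian Laws*

**LEMMA 1.** *Write $\Delta=\Delta(\theta,\theta')$.*

(a) *Each of $H$, $d$, and $\mathrm{TV}$ lies between $c\min(1,\Delta)$ and $C\min(1,\Delta)$.*

(b) *If $d^2\le1-s$, then $\Delta\le Cs^{-4}$.*

(c) *If $\Delta\le1/2$, then $d^2\le1-c$, and $\ell=\log(f_{\theta'}/f_\theta)$ satisfies $\|\ell\|_{\exp}\le C\Delta$ under both laws.*

*Proof.* By affine invariance, take $\theta=(0,I)$ and $\Sigma'=\mathrm{diag}(\lambda_j)$. Then

$$-\log(1-H^2)=\sum_j\left[\frac14\log\Big(1+\frac{(\lambda_j-1)^2}{4\lambda_j}\Big)+\frac{\mu_j'^2}{4(1+\lambda_j)}\right].$$

If $1-H^2\ge s$, it follows that

$$\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le4(s^{-4}-1),\qquad1+\lambda_j\le4s^{-4},\qquad|\mu'|^2\le16s^{-4}\log\frac1s. \tag{5}$$

This proves (b). It also gives $\Delta\le CH$ when $H\le1/2$.

If $\Delta\le1/2$, the formula gives $-\log(1-H^2)\le C\Delta^2$. This proves (a) for $H$ and $d$, and the first part of (c). In this case the quadratic polynomial $\ell$ has mean and variance $O(\Delta^2)$ under both laws, which proves the rest of (c).

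Since $\psi=\tanh(\ell/2)$, we then have $\|\psi\|_4\le C\Delta$ under $M$. Also $\|\psi\|_2=d$ and $\|\psi\|_1=\mathrm{TV}$. The inequality $\|\psi\|_2^3\le\|\psi\|_1\|\psi\|_4^2$ yields $\mathrm{TV}\ge c\Delta$. For $\Delta>1/2$, use $\mathrm{TV}\ge d^2$. ∎

### 7.2. *Proof of Proposition 1*

The quantity

$$d^2(F_\theta^\pi,F_{\theta'}^\pi)=\frac12\sum_r\int\pi_r\frac{(f_{\theta,r}-f_{\theta',r})^2}{f_{\theta,r}+f_{\theta',r}} \tag{6}$$

is linear in $\pi$. Keeping only the complete pattern proves (i). The same argument applies to any two densities.

For (ii), rescale so that $\Sigma$ is a correlation matrix, with largest eigenvalue $\lambda$. Put

$$W_s=|(\mu'-\mu)_s|^2/\lambda+\|(\Sigma'-\Sigma)_{ss}\|_F^2/\lambda^2,\qquad W=W_{\{1,\dots,p\}}.$$

Under $\pi^{(s)}$ the record determines $X_s$. By data processing and Lemma 1, (6) is therefore at least

$$c\sum_sw_s\min(1,W_s)\ge c\sum_sw_s\frac{W_s}W\min(1,W)\ge cq\min(1,W).$$

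Since $W\ge\Delta^2/(2K^2)$, the claim follows.

For (iii), if a pair is almost surely never observed together, a small change of its covariance leaves the law of the record unchanged. Conversely, suppose that all pairs are observed and that the ratio defining $\kappa(\theta,\pi)$ tends to zero along a sequence $\theta_m$.

For each nonempty pattern of positive probability, the set $B_r=\{\pi_r>0\}$ has positive Lebesgue measure. By (6), along a subsequence, $\log f_{\theta_m,r}\to\log f_{\theta,r}$ almost everywhere on $B_r$. These functions are quadratic polynomials, so their coefficients converge. As the patterns cover all pairs, $\theta_m\to\theta$.

Pass to a subsequence along which $(\theta_m-\theta)/|\theta_m-\theta|$ tends to a unit vector $u$. Divide (6) by $|\theta_m-\theta|^2$ and apply Fatou's lemma. The polynomial $\partial_u\log f_{\theta,r}$ must vanish almost everywhere on $B_r$, and hence identically. So $u$ vanishes on every such pattern, which forces $u=0$, a contradiction. ∎

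### 7.3. *Proof of Theorem 1*

Put $P=F_\theta^\pi$, and let $P_n$ be the empirical law of the records before contamination. For an alternative $\theta'$, write

$$\varphi=\varphi_{\theta,\theta'},\qquad\Delta=\Delta(\theta,\theta'),\qquad\sigma^2=d^2(F_\theta^\pi,F_{\theta'}^\pi)\ge\kappa\,d^2(\theta,\theta').$$

Let

$$\bar\psi(r,x_r)=E_M[\psi\mid X_r=x_r]=\frac{f_{\theta',r}-f_{\theta,r}}{f_{\theta',r}+f_{\theta,r}}(x_r).$$

**LEMMA 2.** *We have $P\varphi\le-\sigma^2/2$ and $P\varphi^2\le5\sigma^2$. If $\Delta>1/2$, then $\varphi=\bar\psi$, $P\varphi=-\sigma^2$, and $P\varphi^2\le2\sigma^2$.*

*Proof.* We have $P=(1-\bar\psi)M^\pi\le2M^\pi$ and $M^\pi\bar\psi^2=\sigma^2$. By (2), $M^\pi\varphi=0$. Hence

$$P\varphi=-M^\pi(\varphi\bar\psi). \tag{7}$$

If $\Delta>1/2$, Lemma 1 gives $b\ge ct\ge1$. There is no clipping, and the assertions follow.

Let $\Delta\le1/2$. By Jensen's inequality, (2), and Lemma 1,

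$$M^\pi(\varphi-\bar\psi)^2\le\mathrm{Var}_M(\psi^b-\psi)\le E_M\big[\psi^2\,1\{|\psi|>tH\}\big]\le Ce^{-ct}H^2 .$$

By the choice of $t$, this is at most $\kappa H^2/4\le\sigma^2/4$. The Cauchy–Schwarz inequality in (7) gives $P\varphi\le-\sigma^2/2$. Also $P\varphi^2\le2(3\sigma/2)^2$. ∎

Define

$$u_n=C\sqrt{\frac{p^2\log(t/\kappa)+\log(1/\delta)}{\kappa n}},\qquad\omega=\frac{p^2\log n+\log(1/\delta)}n.$$

**LEMMA 3.** *With probability at least $1-\delta/2$, we have $P_n\varphi\le-c\kappa\Delta^2$ for all $\theta'$ with $u_n\le\Delta\le1/2$.*

*Proof.* Index the alternatives by

$$a=\big(\Sigma^{-1/2}(\mu'-\mu),\ \Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\big).$$

This vector lies in a space of dimension at most $2p^2$, with norm $|a|=\Delta$. We first show that, under $P$,

$$\|\varphi_a-\varphi_{a'}\|_{\exp}\le Ct|a-a'|\qquad(|a|,|a'|\le1/2). \tag{8}$$

Let $\partial$ denote the derivative, at unit speed, along the segment from $a$ to $a'$. For the clipped function it exists almost everywhere along the segment. The score $\partial\ell$ is a quadratic polynomial whose mean and variance are bounded by $C$ under both components of $M$. Hence $\|\partial\ell\|_{\exp}\le C$ under $M$.

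Let $m$ be the density of $M$. We have $|\partial\log m|\le|\partial\ell|$. Since $H$ is a metric, Lemma 1 gives $|\partial b|\le Ct$, and so $|\partial\psi^b|\le|\partial\ell|+Ct$. Moreover,

$$\partial E_M[\psi^b\mid X_r]=E_M[\partial\psi^b\mid X_r]+\mathrm{Cov}_M(\psi^b,\partial\log m\mid X_r).$$

As $|\psi^b|\le1$, we obtain $|\partial\varphi|\le Ct+C\,E_M[\,|\partial\ell|\mid X_r]$. Jensen's inequality, (2), and $P\le2M^\pi$ give $\|\partial\varphi\|_{\exp}\le Ct$ under $P$. Integration along the segment proves (8).

Now fix a shell $\rho/2<|a|\le\rho$, where $\rho=2^{-j}\in[u_n,1/2]$. On this shell $\sigma_a^2\ge c\kappa\rho^2$. Put $x=n\kappa\rho^2$, so that $p^2\le x\le n$. Take an $\eta$-net of the shell, where $\eta=c_1\sqrt\kappa\,\rho/t$ and $c_1$ is small. It can be chosen with at most $(Ct/\sqrt\kappa)^{2p^2}$ points.

At a net point $a'$, Lemma 2 and Bernstein's inequality give

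$$(P_n-P)\varphi_{a'}\le\sigma_{a'}^2/32$$

except with probability $e^{-cx}$. If $a$ is in the shell and $|a-a'|\le\eta$, the triangle inequality for $H$ and data processing give $\sigma_{a'}\le\sqrt2(\sigma_a+C\eta)\le2\sigma_a$.

By (8) and Bernstein's inequality, the increments of $(P_n-P)\varphi_a$ have mixed Gaussian and exponential tails, with scales $Ct|a-a'|/\sqrt n$ and $Ct|a-a'|/n$. Chaining (Dirksen, 2015) over a ball of dimension at most $2p^2$ shows that, except with probability $e^{-x}$,

$$\sup_{|a-a'|\le\eta}|(P_n-P)(\varphi_a-\varphi_{a'})|\le Ct\eta\left(\sqrt{\frac{p^2+x}n}+\frac{p^2+x}n\right)\le Cc_1\kappa\rho^2 ,$$

where $a$ ranges over the shell. For small $c_1$ the last bound is at most $\sigma_a^2/8$.

Consequently $P_n\varphi_a\le(-\frac12+\frac18+\frac18)\sigma_a^2$ throughout the shell, except with probability

$$2(Ct/\sqrt\kappa)^{2p^2}e^{-cn\kappa\rho^2}.$$

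The sum of these probabilities over dyadic $\rho\ge u_n$ is at most $\delta/2$. ∎

The remaining alternatives form a noncompact set, which includes nearly singular matrices.

**LEMMA 4.** *Let $0<s\le1$ and $\omega\le c$. With probability at least $1-\delta/2$,*

$$P_n\bar\psi\le-(1-2s)\sigma^2+C\omega/s\qquad\text{for all }\theta'.$$

*Proof.* We majorize $\bar\psi$ by functions that can be counted algebraically.

*The majorant.* Let $q$ and $q'$ be the squared Mahalanobis distances of $x_r$ under $\theta$ and $\theta'$, and let $z=\det\Sigma_{rr}/\det\Sigma'_{rr}$. Then $\bar\psi=\tanh(\bar\ell/2)$, where $2\bar\ell=q-q'+\log z$. With $k=n^3$, define

$$2\tilde\ell=q-q'+k(z^{1/k}-1),\qquad g=\lceil n\tanh(\tilde\ell/2)\rceil/n .$$

Then $\bar\psi\le g\le1$. We claim that $P(g-\bar\psi)\le C/n$.

Under every pattern, $q$ is at most the squared Mahalanobis distance of the complete vector. The latter is at most $n/4$ except with probability $1/n$. Outside this exceptional event there are three cases.

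- If $|\log z|\le n$, then $\tilde\ell-\bar\ell\le n^2/k=1/n$.
- If $\log z<-n$, then $k(z^{1/k}-1)\le1-n$, and so $\tilde\ell\le-n/4$.
- If $\log z>n$, then $\tilde\ell\le-n/4$ unless $q'\le2kz^{1/k}$.

In the third case, bound the density of $X_r$ by its maximum. The ellipsoid $\{q'\le2kz^{1/k}\}$ then has probability at most

$$(2kz^{1/k})^{p/2}z^{-1/2}\le(2n^3)^{p/2}e^{-n/4}.$$

The sum over the $2^p$ patterns is at most $1/n$, since $\omega\le c$. Finally, $\tilde\ell\le-n/4$ implies $g-\bar\psi\le2/n$. This proves the claim. Since $P\bar\psi=-\sigma^2$ and $P\bar\psi^2\le2\sigma^2$, we obtain

$$Pg\le-\sigma^2+C/n,\qquad Pg^2\le2\sigma^2+C/n. \tag{9}$$

*Counting.* The value of $g$ at a record is determined by at most $2n$ inequalities $\tilde\ell>\tau$. Put $w=1+(2\tau+q'-q)/k$. Such an inequality holds exactly when $w\le0$ or $z>w^k$. After multiplication by powers of $\det\Sigma'_{rr}$, it is decided by the signs of two polynomials in $\theta'$ of degree at most $(p+2)k$.

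The number of sign vectors of $L$ polynomials of degree at most $D$ in $v\le L$ variables is at most $(CDL/v)^v$ (Warren, 1968; Pollack and Roy, 1993). Hence the functions $g$ have at most $N=n^{Cp^2}$ distinct restrictions to any $2n$ records.

*Symmetrization.* Suppose that some $g$ satisfies $P_ng>Pg+sPg^2+u$. Let $P_n'$ be the empirical law of an independent sample. By Chebyshev's inequality, with conditional probability at least $1/2$,

$$P_n'(g+sg^2/2)\le Pg+sPg^2+3/(sn).$$

In that case

$$Z_g:=n\{P_ng-P_n'(g+sg^2/2)\}>nu-3/s .$$

Condition on the $2n$ records, and exchange the $i$th records of the two samples independently with probability $1/2$. Let $g_i$ and $g_i'$ be the two values of $g$. The $i$th term of $Z_g$ has mean $-s(g_i^2+g_i'^2)/4$, and it deviates from this mean by at most $\frac32|g_i-g_i'|$. Hoeffding's lemma gives $E\exp(sZ_g/9)\le1$.

The supposed event therefore has probability at most $2N\exp\{-(snu-3)/9\}$. This is at most $\delta/2$ for $u=C\omega/s$. Now apply (9). ∎

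We can now prove the theorem. Work on the events of Lemmas 3 and 4, with $s=\beta/8$. For $\Delta>1/2$ we have $|\varphi|\le1$, so contamination changes the average by at most $2\varepsilon$. Hence

$$T_n(\theta,\theta')\le-(1-\beta/4)\kappa d^2+c_2\beta\kappa+2\varepsilon, \tag{10}$$

where $c_2$ is as small as we wish if the constant in the condition on $n$ is large.

The right side of (10) is negative when $d^2\ge1-\beta/4$. Alternatives with $\Delta\le1/2$ have $d^2\le1-c$. Thus (4) gives $d^2(\theta,\hat\theta)\le1-c\beta$. By Lemma 1(b) and the symmetry of $d$, both losses are at most $C\beta^{-4}$.

It remains to treat the case where $e=u_n+t\varepsilon/\kappa$ is below a small absolute constant. Then (10) is negative for all $\Delta>1/2$, because $d\ge c$ there. For $u_n\le\Delta\le1/2$, contamination changes the average by at most $2b\varepsilon$, so

$$T_n(\theta,\theta')\le-c\kappa\Delta^2+Ct\varepsilon\Delta .$$

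Therefore $T_n(\theta,\theta')<0$ whenever $\Delta>Ce$. By (4) and Lemma 1(a), both losses are at most $Ce$. ∎

### 7.4. *Proof of Proposition 2*

Let $\rho=c\min(1,p/\sqrt{\kappa n})$. The ball of radius $\rho$ about $(0,I)$ contains $10^{p(p+3)/2}$ parameters separated by $\rho/10$. The Kullback–Leibler divergence between the laws of the corresponding samples is at most $C\kappa n\rho^2$. By Fano's inequality, at one of these parameters the loss is at least $c\rho$ with probability at least $1/2$.

Next take $\Sigma=I$ and two means at distance $c\min(1,\varepsilon/\kappa)$. The laws of the records are within total variation distance $\varepsilon/4$. Under a maximal coupling, the two samples differ in at most $\varepsilon n$ records with probability at least $3/4$. On this event the adversary turns the first sample into the second. At one of the two parameters, the loss is thus at least half the distance between the means with probability at least $3/8$. Together the two arguments prove (i).

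For (ii), take $\Sigma=I$ and two means more than $2B$ apart. Under either parameter, replace each complete record with probability $1/2$ by a draw from the other law. The resulting samples have the same law. The number of replacements is at most $\varepsilon n$ with probability tending to one. ∎

### 7.5. *Proof of Theorem 2*

In this proof, constants may depend on $p$, $\theta$, and $\pi$. Put $I=I_\pi(\theta)$, which is positive definite by the last paragraph of Section 7.2. Write $\theta_h=\theta+h/\sqrt n$ and $|h|_I^2=h^TIh$. Let $W_n$ be the normalized sum of the scores, and put $\hat h=I^{-1}W_n$. Then $\hat h$ converges in law to $N(0,I^{-1})$.

Near $\theta$, the first three derivatives of the log likelihood of a record are bounded by $C(1+|X|^2)$. By Taylor expansion, the log likelihood ratio of $\theta_h$ to $\theta$ is

$$h^TW_n-|h|_I^2/2+o_P(1),$$

uniformly for $|h|\le\log n$. In particular, for fixed $h$, the laws of the samples under $\theta_h$ and $\theta$ are mutually contiguous.

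For two parameters in this range, $|\psi(x)|\le CH(1+|x|^2)$. Clipping thus occurs only where $|x|^2\ge ct$. With probability tending to one, $\max_i|X_i|^2\le C\log n$. Given any of the records, the conditional law of $X$ under $M$ is then a mixture of two Gaussian laws with means $O(\sqrt{\log n})$ and bounded covariances. Therefore $\varphi-\bar\psi=O(e^{-ct})=o(1/n)$ at all records. Using $\tanh(y/2)=y/2+O(|y|^3)$, we obtain

$$nT_n(\theta_h,\theta_{h'})=\tfrac14\big(|h-\hat h|_I^2-|h'-\hat h|_I^2\big)+o_P(1), \tag{11}$$

uniformly for $|h|,|h'|\le\log n$.

Fix $h$. We apply Lemmas 3 and 4 with true parameter $\theta_h$ and $\delta=1/n$, so that $u_n$ is of order $\sqrt{\log n/n}$. The inequality $\sigma^2\ge\kappa d^2$ is needed only for alternatives with $\Delta>u_n/2$. For these it holds with $\kappa=\kappa(\theta,\pi)/5$ and large $n$, by the triangle inequality for $H$. It follows that

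$$T_n(\theta_h,\theta')<0\qquad\text{whenever }\Delta(\theta_h,\theta')\ge u_n, \tag{12}$$

with probability tending to one under $\theta_h$. By contiguity the same is true under $\theta$.

Let $\eta>0$. Choose a finite set that, with limiting probability at least $1-\eta$, contains a point $h$ with $|h-\hat h|_I\le\eta$. With probability tending to one, (12) holds at all its points. For this $h$, (11) and (12) show that $T_n(\theta_h,\theta_{h'})<0$ whenever $|h'-\hat h|_I\ge2\eta$. By (4) and Lemma 1,

$$|\sqrt n(\hat\theta-\theta)-\hat h|\le C\eta+o(1).$$

Since $\eta$ is arbitrary, the theorem follows. ∎

### 7.6. *Proof of Theorem 3*

We use three published results for complete data.

**(A)** (Ivkov and Kothari, 2022.) Fix $\alpha>0$. Suppose that at most a fraction $1-\alpha$ of a sample of size $p^{O_\alpha(1)}$ from an arbitrary Gaussian law is replaced adversarially. An algorithm with running time $p^{O_\alpha(1)}$ returns $O_\alpha(1)$ Gaussian laws. With probability at least $0.99$, one of them is within total variation distance $1-c(\alpha)$ of the true law, where $c(\alpha)>0$.

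**(B)** (Diakonikolas *et al.*, 2019.) From polynomially many draws from a law within total variation distance $\eta$ of a Gaussian law, a polynomial time algorithm finds, with probability at least $0.99$, a Gaussian law within $\eta\,\mathrm{polylog}(1/\eta)$ of it. We only need the bound $C\eta^{2/3}$.

**(C)** (See Diakonikolas, Kane, and Pensia, 2020.) Let $\varepsilon\le c$ and $\tau\ge C\varepsilon$. Suppose that every subset containing a fraction at least $1-C\varepsilon$ of a finite set of vectors has its mean within $\tau$ of $v$, and its second moment matrix about $v$ within $\tau^2/\varepsilon$ of $I$ in operator norm. Given $\varepsilon$ and a version of the set in which a fraction at most $2\varepsilon$ has been replaced, a polynomial time algorithm returns $\hat v$ with $|\hat v-v|\le C\tau$.

*Step 1.* Couple the records from $Q$ with records from $F_\theta^\pi$, and fill the missing cells with zeros. Each row equals the underlying Gaussian vector with probability at least $\kappa-\varepsilon$. Thus (A) applies, with high probability, with $\alpha=\kappa/2$. Discard any singular laws, and call the remaining densities $\nu_1,\dots,\nu_L$.

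*Step 2.* Let $\mathbf h_j$ be the vector of orthonormal Hermite polynomials for $\nu_j$ of degree at most $k$. Define the convex class of densities

$$\mathcal G=\Big\{\sum_j\nu_j\,\mathbf h_j^TB_j\mathbf h_j:\ B_j\succeq0,\ \sum_j\operatorname{tr}B_j=1\Big\}.$$

Put $\xi=c_3\kappa^4$, with $c_3$ small. We may assume $\varepsilon\le\xi$.

Let $\nu$ be the good element of the list, and choose coordinates in which it is standard Gaussian. Let $a_\gamma$ be the Hermite coefficients of $\sqrt{f_\theta/\nu}$, and let $\lambda_j$ be the eigenvalues of $\Sigma$ in these coordinates. By (5),

$$\sum_\gamma|\gamma|a_\gamma^2=\int\big|\nabla\sqrt{f_\theta/\nu}\big|^2\nu=\frac14\Big(|\mu|^2+\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\Big)\le C(\kappa).$$

The terms of degree greater than $k$ therefore have squared norm at most $C(\kappa)/k$, in every dimension. Truncate the expansion, normalize it, square it, and multiply by $\nu$. Then mix in a small multiple of $\nu$. For some $k=k(\kappa)$, this gives a strictly positive $g^*\in\mathcal G$ whose law satisfies $\mathrm{TV}(G^*,F_\theta)\le\xi$.

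The marginals $g_r(x_r)$ are linear in the $N=p^{O_\kappa(1)}$ entries of the matrices $B_j$. Their coefficients are Gaussian densities times conditional Gaussian moments of bounded degree, and are computable in polynomial time.

Let $Q_m$ be the empirical law of a new batch of size $m\ge CN/\xi^2$. Compute $\hat g\in\mathcal G$ that maximizes the concave function $Q_m\log g_r$ to within $\xi$. This takes polynomial time. Indeed, the restriction $B_j\succeq\xi I/(4N)$ lowers the maximum by at most $\xi/2$, and it makes the objective Lipschitz with constant $O(N/\xi)$.

Put $\chi=(g^*_r-\hat g_r)/(g^*_r+\hat g_r)$. Since $(\hat g+g^*)/2\in\mathcal G$,

$$\xi\ge Q_m\log\frac{\hat g_r+g_r^*}{2\hat g_r}=-Q_m\log(1-\chi)\ge Q_m\chi .$$

As $\hat g$ ranges over $\mathcal G$, the sets $\{\chi>u\}=\{(1-u)g_r^*-(1+u)\hat g_r>0\}$ are positivity sets of functions in a space of dimension at most $N$. The Vapnik–Chervonenkis inequality gives $Q\chi\le2\xi$ with probability at least $0.99$. By the argument for Proposition 1(i),

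$$\kappa\,d^2(G^*,\hat G)\le d^2(G^{*\pi},\hat G^\pi)=G^{*\pi}\chi\le Q\chi+2(\varepsilon+\xi)\le6\xi .$$

Hence $\mathrm{TV}(\hat G,F_\theta)\le C\sqrt{c_3}\,\kappa^{3/2}$.

*Step 3.* Diagonalizing the $B_j$ expresses $\hat g$ as a mixture of Gaussian densities multiplied by squared polynomials. Each component can be sampled one coordinate at a time, since its conditional densities are explicit. Apply (B) to such draws. By Lemma 1, we obtain $\theta_0$ with $\Delta(\theta_0,\theta)\le Cc_3^{1/3}\kappa$.

*Step 4.* Given $\theta_j$, let $S_j$ be the vector of orthonormal Hermite polynomials of degrees one and two for $F_{\theta_j}$. Put

$$a=E_\theta S_j,\qquad e_j=|a|,\qquad h=f_\theta/f_{\theta_j}-1.$$

In coordinates where $\theta_j=(0,I)$, we have $e_j^2=|\mu|^2+\frac12\|\Sigma+\mu\mu^T-I\|_F^2$. Thus $e_j$ and $\Delta(\theta_j,\theta)$ are of the same order when either is small.

Assume that $e_j\le c_4\kappa$, with $c_4$ small. This holds for $j=0$ if $c_3$ is small enough. By Lemma 1(c), $h$ is within $Ce_j^2$ of the quadratic polynomial $\log(1+h)$ in $L^2(F_{\theta_j})$. The projection of $h$ on the quadratic polynomials is $a^TS_j$. Therefore

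$$\|h\|_2\le Ce_j,\qquad\|h-a^TS_j\|_2\le Ce_j^2. \tag{13}$$

Define the operator

$$Jg=\sum_r\pi_rE_{\theta_j}[g\mid X_r].$$

It is self-adjoint on $L^2(F_{\theta_j})$, and $J1=1$. Its quadratic form is $\sum_rE_{\theta_j}\big[\pi_r(E_{\theta_j}[g\mid X_r])^2\big]$. The complete pattern and (2) give $\kappa I\preceq J\preceq I$.

Complete a record from $F_\theta^\pi$ by drawing its missing part from the conditional law under $\theta_j$. The completed vector $\tilde X$ has density $1+Jh$ with respect to $F_{\theta_j}$. Let $V=S_j(\tilde X)$ and $v=EV$. The compression of $J$ to the span of $S_j$ also lies between $\kappa I$ and $I$. Hence (13) yields

$$|a-v|\le(1-\kappa)e_j+Ce_j^2. \tag{14}$$

The Cauchy–Schwarz inequality and $\|Jh\|_2\le Ce_j$ also give, for all unit vectors $u$,

$$\|\mathrm{Cov}(V)-I\|_{\rm op}\le Ce_j,\qquad\Pr(|u^T(V-v)|>x)\le Ce^{-cx}. \tag{15}$$

Take a new batch of size $m=(p/\varepsilon)^C$. With probability at least $1-C/m$, three things hold:

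- at most $2\varepsilon m$ records differ from the coupled clean records;
- all clean vectors satisfy $|V_i-v|\le B:=Cp\log m$;
- their empirical law is within $\zeta:=Cp\sqrt{\log m/m}$ of the true law on every half-space.

The exponent in $m$ is chosen so that $\zeta B^2\le\varepsilon$. Integrate the tails, using (15). In every direction, the first two empirical moments of $V-v$ are within $C\varepsilon$ of their expectations. Any fraction $C\varepsilon$ of the points contributes at most $C\varepsilon\log(1/\varepsilon)$ to the first absolute moment, and at most $C\varepsilon\log^2(1/\varepsilon)$ to the second moment. Thus (C), applied to the completed batch, returns $\hat v$ with

$$|\hat v-v|\le C\big(\varepsilon\log(1/\varepsilon)+\sqrt{\varepsilon e_j}\big). \tag{16}$$

Let $\theta_{j+1}$ be the Gaussian parameter with $E_{\theta_{j+1}}S_j=\hat v$. It exists because $|\hat v|\le Cc_4\kappa$. We can write $S_{j+1}=US_j+\text{constant}$. For a unit vector $u$, the Cauchy–Schwarz inequality under $F_{\theta_{j+1}}$ gives

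$$|U^Tu|^2\le E_{\theta_j}(u^TS_{j+1})^2\le1+C\|f_{\theta_j}/f_{\theta_{j+1}}-1\|_2\le1+C|\hat v|.$$

Since $E_\theta S_{j+1}=U(a-\hat v)$, (14) and (16) imply, for small $c_4$,

$$\begin{aligned}
e_{j+1}&\le(1-\kappa/2)e_j+C\big(\varepsilon\log(1/\varepsilon)+\sqrt{\varepsilon e_j}\big)\\
&\le(1-\kappa/4)e_j+C\varepsilon\big(\log(1/\varepsilon)+1/\kappa\big).
\end{aligned}$$

As $\varepsilon\le c\kappa^4$, the assumption $e_j\le c_4\kappa$ is preserved. After $\lceil4\kappa^{-1}\log(1/\varepsilon)\rceil$ iterations, $e_j$ satisfies the stated bound, and so does $\Delta(\theta,\theta_j)$. The failure probabilities of the four steps add up to less than $0.1$. ∎

## REFERENCES

1. Y. Baraud and L. Birgé, Rho-estimators revisited: General theory and applications, *Ann. Statist.* **46** (2018), 3767–3804.
2. Y. Baraud and J. Chen, Robust estimation of a regression function in exponential families, *J. Statist. Plann. Inference* **233** (2024).
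3. L. Birgé, Model selection via testing: An alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 273–325.
4. G. Celeux and J. Diebolt, The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem, *Comput. Statist. Quart.* **2** (1985), 73–82.
5. M. Chen, C. Gao, and Z. Ren, A general decision theory for Huber's ε-contamination model, *Electron. J. Statist.* **10** (2016), 3752–3774.
6. M. Chen, C. Gao, and Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, *Ann. Statist.* **46** (2018), 1932–1960.
7. T.-C. Cheng and M.-P. Victoria-Feser, High-breakdown estimation of multivariate mean and covariance with missing observations, *British J. Math. Statist. Psych.* **55** (2002), 317–335.
8. B.-E. Chérief-Abdellatif and J. Näf, Parametric MMD estimation with missing values: Robustness to missingness and data model misspecification, arXiv:2503.00448, 2025.
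9. B.-E. Chérief-Abdellatif and J. Näf, Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach, arXiv:2603.23449, 2026.
10. M. Danilov, V. J. Yohai, and R. H. Zamar, Robust estimation of multivariate location and scatter in the presence of missing data, *J. Amer. Statist. Assoc.* **107** (2012), 1178–1186.
11. A. P. Dempster, N. M. Laird, and D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, *J. Roy. Statist. Soc. Ser. B* **39** (1977), 1–38.
12. I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, Robust estimators in high dimensions without the computational intractability, *SIAM J. Comput.* **48** (2019), 742–864.
13. I. Diakonikolas, D. M. Kane, and A. Pensia, Outlier robust mean estimation with subgaussian rates via stability, *Adv. Neural Inform. Process. Systems* **33** (2020).
14. I. Diakonikolas, D. M. Kane, and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *in* "Proc. 58th IEEE Symposium on Foundations of Computer Science," 2017.
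15. S. Dirksen, Tail bounds via generic chaining, *Electron. J. Probab.* **20** (2015), no. 53.
16. M. Elashoff and L. Ryan, An EM algorithm for estimating equations, *J. Comput. Graph. Statist.* **13** (2004), 48–65.
17. G. Frahm, K. Nordhausen, and H. Oja, M-estimation with incomplete and dependent multivariate data, *J. Multivariate Anal.* **176** (2020), 104569.
18. A. R. Gallant and D. W. Nychka, Semi-nonparametric maximum likelihood estimation, *Econometrica* **55** (1987), 363–390.
19. R. Gnanadesikan and J. R. Kettenring, Robust estimates, residuals, and outlier detection with multiresponse data, *Biometrics* **28** (1972), 81–124.
20. L. Hu and O. Reingold, Robust mean estimation on highly incomplete data with arbitrary outliers, *in* "Proc. AISTATS," 2021; arXiv:2008.08071.
21. P. J. Huber, A robust version of the probability ratio test, *Ann. Math. Statist.* **36** (1965), 1753–1758.
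22. M. Ivkov and P. K. Kothari, List-decodable covariance estimation, *in* "Proc. 54th ACM Symposium on Theory of Computing," 2022.
23. R. J. A. Little, Robust estimation of the mean and covariance matrix from data with missing values, *Appl. Statist.* **37** (1988), 23–38.
24. K. Lounici and G. Pacreau, Robust covariance estimation with missing values and cell-wise contamination, arXiv:2306.00752, 2023.
25. T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth, Estimation beyond missing (completely) at random, arXiv:2410.10704, 2024.
26. Y. Ma and M. G. Genton, Highly robust estimation of dispersion matrices, *J. Multivariate Anal.* **78** (2001), 11–36.
27. U. Marteau-Ferey, F. Bach, and A. Rudi, Non-parametric models for non-negative functions, *Adv. Neural Inform. Process. Systems* **33** (2020).
28. R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris Sér. I* **316** (1993), 573–577.
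29. P. J. Rousseeuw and C. Croux, Alternatives to the median absolute deviation, *J. Amer. Statist. Assoc.* **88** (1993), 1273–1283.
30. D. B. Rubin, Inference and missing data, *Biometrika* **63** (1976), 581–592.
31. K. Takai and Y. Kano, Asymptotic inference with incomplete data, *Commun. Statist. Theory Meth.* **42** (2013), 3174–3190.
32. K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi, High-dimensional estimation with missing data: Statistical and computational limits, arXiv:2603.16712, 2026.
33. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968), 167–178.
34. Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Ann. Statist.* **13** (1985), 768–774.
35. Y. Zou, H. Hu, G. Kremling, and J. Näf, Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach, arXiv:2608.10113, 2026.
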